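# A short convergence proof for a regularized multi-step extragradient method for triple hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Ceng, Pang and Wen for a triple hierarchical variational inequality with equilibrium, variational inclusion, fixed point and split feasibility constraints. As in their theorem, the parameters vary slowly, the images of the iterates under the middle-level nonexpansive mapping are assumed bounded, and strong convergence is conditional on a decay rate for the residual $x_n-y_n$. We treat the inner steps as one nonexpansive mapping that depends on a parameter. We then show that the residual condition forces the middle-level operator to vanish on the middle-level solution set. As a result, their error bound condition can be dropped, and their residual rate $o(\epsilon_n^2)$, where $\epsilon_n$ is the outer step size, can be relaxed to $o(\epsilon_n)$.

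**MSC:** 47H09; 47J20; 47J25

**Keywords:** triple hierarchical variational inequalities; forward-backward mappings; split feasibility problems; strong convergence

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Four kinds of constraints make up the feasible set in this paper. The operator classes involved are recalled in Section 2.

**Equilibrium problem**

Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $D:H\to H$, the set $\mathrm{GMEP}(\Theta,\varphi,D)$ consists of the points $x\in C$ with $\varphi(x)<\infty$ and
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Dx,y-x\rangle\ge0,\quad\forall y\in C.$$

**Variational inclusion problem**

Given $B:C\to H$ and $R:C\to2^H$, put $\mathrm I(B,R)=\{x\in C:0\in Bx+Rx\}$.

**Split feasibility problem**

Given a bounded linear operator $A$ from $H$ to a second real Hilbert space and a nonempty closed convex set $Q$ in that space, put $\Gamma=\{x\in C:Ax\in Q\}$. We write $\nabla f=A^*(I-P_Q)A$, where $P_Q$ is the metric projection.

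**Fixed point problem**

Given $T:H\to H$, put $\mathrm{Fix}(T)=\{x\in H:Tx=x\}$.

A triple hierarchical problem places two nested variational inequalities above such constraints. Ceng, Ansari and Yao [1] treated the fixed point set of a nonexpansive mapping. Kong *et al.* [2] treated a strict pseudocontraction together with a variational inequality. Ceng, Pang and Wen [3] then posed the following problem.

**Problem 1.1** Let $M,N\ge1$, and let the following data be given for $1\le k\le M$ and $1\le i\le N$.

(i) $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $\kappa,\eta>0$. Also $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

(ii) $\Theta_k$ satisfies (A1)-(A4) of Section 2, and $\varphi_k$ is proper, convex and lower semicontinuous, with (B1) or (B2).

(iii) $A_k:H\to H$ is $\mu_k$-inverse strongly monotone, $B_i:C\to H$ is $\eta_i$-inverse strongly monotone, and $R_i:C\to2^H$ is maximal monotone.

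(iv) $T,S,V:H\to H$ are, respectively, a $\xi$-strict pseudocontraction, a nonexpansive mapping and a $\rho$-contraction, with $\xi,\rho\in[0,1)$.

(v) $\Omega:=\bigcap_k\mathrm{GMEP}(\Theta_k,\varphi_k,A_k)\cap\bigcap_i\mathrm I(B_i,R_i)\cap\mathrm{Fix}(T)\cap\Gamma$ is nonempty.

Put $G=\mu F-\gamma S$ and
$$\Xi=\{z\in\Omega:\langle Gz,y-z\rangle\ge0,\ \forall y\in\Omega\}.$$
Find $x^*\in\Xi$ with $\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0$ for every $x\in\Xi$.

The main result of [3], its Theorem 3.1, concerns Algorithm 3.1 below. The proof given there is the only one known to us. It derives a decay rate for the residual of each inner step and identifies weak cluster points separately for each kind of constraint. It then controls the middle level by Minty's lemma and a Hölder error bound.

Two observations replace all of this. First, the inner steps form one nonexpansive mapping that depends in a Lipschitz way on a parameter from a compact set. One use of demiclosedness therefore handles every constraint. Second, the residual hypothesis of the theorem implies $Gx_n\to0$. Hence $G=0$ on $\Xi$, and the term for which the error bound was needed is zero.

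The elementary tools are classical and are credited where they appear. Working with a whole sequence of nonexpansive mappings is also an established device; see Aoyama and Kimura [4] and, for a recent composite scheme, Sulaver [5]. Those results concern one variational inequality over the feasible set. Our three scalar recursions follow the pattern of [3]. The second observation above is the one we have not seen elsewhere.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of weak subsequential limits of $\{x_n\}$. Recall that $z=P_Cx$ exactly when $z\in C$ and $\langle x-z,y-z\rangle\le0$ for all $y\in C$.

A mapping $D$ is *$\eta$-strongly monotone* if $\langle Dx-Dy,x-y\rangle\ge\eta\|x-y\|^2$ on its domain. It is *$\nu$-inverse strongly monotone* ($\nu$-ism, $\nu>0$) if $\langle Dx-Dy,x-y\rangle\ge\nu\|Dx-Dy\|^2$. A mapping $T$ is a *$\xi$-strict pseudocontraction* if
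$$\|Tx-Ty\|^2\le\|x-y\|^2+\xi\|(I-T)x-(I-T)y\|^2.$$
A set-valued mapping $E$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ex$ and $v\in Ey$. As in [3], it is *maximal monotone* if moreover $I+rE$ is onto for every $r>0$. The resolvent $J_{E,r}=(I+rE)^{-1}$ is then a single-valued mapping on $H$.

Expanding a square shows that $I-D$ is nonexpansive if and only if
$$\|Dx-Dy\|^2\le2\langle Dx-Dy,x-y\rangle,\quad\forall x,y.\tag{2.1}$$

The next four lemmas are known, and we include their proofs. The first contains Browder's demiclosedness principle. For the first two see [6]; the third goes back to Browder and Petryshyn [7], and the fourth is in Xu [8].

**Lemma 2.1** *Let $D:H\to H$ be such that $I-D$ is nonexpansive. Then $D^{-1}0$ is closed and convex. If $x_n\rightharpoonup w$ and $Dx_n\to0$, then $Dw=0$.*

*Proof* By (2.1), $Dy=0$ if and only if $\|Dx\|^2\le2\langle Dx,x-y\rangle$ for all $x$ (for the converse take $x=y$). These conditions are closed and convex in $y$. For the second claim, put $x=x_n$ and $y=w$ in (2.1) and let $n\to\infty$. □

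**Lemma 2.2** *Let $E$ be maximal monotone with domain in $C$, and let $D$ be $\nu$-ism with domain $C$ or $H$. For $r>0$ put $U_r=J_{E,r}(I-rD)$. Then $\mathrm{Fix}(U_r)=(D+E)^{-1}0$, and for $r,s>0$ and $x,y$ in the domain of $D$,*
$$\|U_rx-U_ry\|^2\le\|x-y\|^2-\Bigl(1-\frac r{2\nu}\Bigr)\|(x-U_rx)-(y-U_ry)\|^2,\tag{2.2}$$
$$\|U_rx-U_sx\|\le\frac{|r-s|}{r}\|x-U_rx\|.\tag{2.3}$$

*Proof* The equation $z=U_rx$ means $(x-z)/r-Dx\in Ez$, which identifies the fixed points.

Put $h=x-y$, $d=Dx-Dy$ and $e=(x-U_rx)-(y-U_ry)$, so that $U_rx-U_ry=h-e$. Since $E$ is monotone and $D$ is $\nu$-ism,
$$\langle e,h-e\rangle\ge r\langle d,h-e\rangle\ge r\bigl(\nu\|d\|^2-\|d\|\|e\|\bigr)\ge-\frac r{4\nu}\|e\|^2.$$
Inserting this in $\|h\|^2=\|h-e\|^2+2\langle e,h-e\rangle+\|e\|^2$ gives (2.2).

For $z=U_rx$ and $z'=U_sx$, monotonicity gives $\langle(x-z)/r-(x-z')/s,z-z'\rangle\ge0$. That is, $\|z-z'\|^2\le(s/r-1)\langle x-z,z-z'\rangle$, and (2.3) follows. □

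**Lemma 2.3** *If $T$ is a $\xi$-strict pseudocontraction and $0<t\le1-\xi$, then $T_t=(1-t)I+tT$ is nonexpansive. In particular, $T$ is Lipschitzian.*

*Proof* We have
$$\|T_tx-T_ty\|^2=(1-t)\|x-y\|^2+t\|Tx-Ty\|^2-t(1-t)\|(I-T)x-(I-T)y\|^2,$$
which is at most $\|x-y\|^2$ because $\xi\le1-t$. □

Given $\{s_n\}\subset(0,1]$ with $\sum s_n=\infty$, call a real sequence $\{e_n\}$ *negligible* if $e_n\le s_nb_n+t_n$, where $\limsup b_n\le0$, $t_n\ge0$ and $\sum t_n<\infty$. Finite sums and positive multiples of negligible sequences are negligible.

**Lemma 2.4** *If $a_n\ge0$ and $a_{n+1}\le(1-s_n)a_n+e_n$ with $\{e_n\}$ negligible, then $a_n\to0$.*

*Proof* Given $c>0$, choose $k$ such that $b_n\le c$ for $n\ge k$ and $\sum_{n\ge k}t_n\le c$. By induction, $a_{n+1}\le a_k\prod_{j=k}^n(1-s_j)+c+\sum_{j=k}^nt_j$. Hence $\limsup a_n\le2c$. □

We now put the equilibrium and split feasibility constraints in the form of Lemma 2.2. The conditions in Problem 1.1(ii) are as follows, where $x,y,z\in C$ in (A1)-(A4).

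- (A1) $\Theta(x,x)=0$.
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$.
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$.
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.
- (B1) Each $x\in H$ and $r>0$ admit $y_x\in C$ such that $\Theta(z,y_x)+\varphi(y_x)-\varphi(z)+\frac1r\langle y_x-z,z-x\rangle<0$ for all $z\in C$ outside some bounded set.
- (B2) $C$ is bounded.

They ensure that for each $x\in H$ and $r>0$ there is exactly one point $z=T_r^{(\Theta,\varphi)}x\in C$ with $\varphi(z)<\infty$ and
$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C\tag{2.4}$$
(see [9], in the form recalled in [3]). This fact is needed to define the algorithm at all. It is the only result we use without proof beyond basic Hilbert space theory and Banach's contraction principle.

Following the correspondence between bifunctions and operators in Aoyama, Kimura and Takahashi [10], put
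$$E_{\Theta,\varphi}z=\{v\in H:\langle v,y-z\rangle\le\Theta(z,y)+\varphi(y)-\varphi(z),\ \forall y\in C\}$$
for $z\in C$ with $\varphi(z)<\infty$, and $E_{\Theta,\varphi}z=\emptyset$ otherwise. Adding two defining inequalities and using (A2) shows that $E_{\Theta,\varphi}$ is monotone. Moreover, (2.4) says that $(x-z)/r\in E_{\Theta,\varphi}z$. Thus $E_{\Theta,\varphi}$ is maximal monotone with resolvent $T_r^{(\Theta,\varphi)}$, and by definition
$$\mathrm{GMEP}(\Theta,\varphi,D)=(D+E_{\Theta,\varphi})^{-1}0.\tag{2.5}$$
The case $\Theta=0$, $\varphi=0$ gives the normal cone $N_C$, whose resolvent is $P_C$.

Finally, put $q=(I-P_Q)A$. The characterization of $P_Q$ gives $\langle qx-qy,P_QAx-P_QAy\rangle\ge0$, so
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle=\langle qx-qy,Ax-Ay\rangle\ge\|qx-qy\|^2.$$
Hence $\nabla f=A^*q$ is $\nu$-ism whenever $\nu\|A\|^2\le1$. Both $q$ and $\nabla f$ vanish on $\Gamma$. If $y\in\Gamma$ and $0\in\nabla f(x)+N_Cx$, then the left side above is at most $0$, so $qx=0$ and $x\in\Gamma$. Therefore
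$$\Gamma=(\nabla f+N_C)^{-1}0\quad\text{whenever }\Gamma\ne\emptyset.\tag{2.6}$$

## 3 Algorithm and convergence result

**Algorithm 3.1** ([3]) With the data of Problem 1.1 and any $x_0\in H$, define for $n\ge0$
$$\begin{cases}
u_n=T^{(\Theta_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}A_M)\cdots T^{(\Theta_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}A_1)x_n,\\
v_n=J_{R_N,\lambda_{N,n}}(I-\lambda_{N,n}B_N)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_n,\\
y_n=\beta_nx_n+(\gamma_nI+\sigma_nT)P_C\bigl(I-\lambda_n(\nabla f+\alpha_nI)\bigr)v_n,\\
x_{n+1}=\epsilon_n\gamma\bigl(\delta_nVx_n+(1-\delta_n)Sx_n\bigr)+(I-\epsilon_n\mu F)y_n.
\end{cases}$$

**Theorem 3.1** *Assume* (i)-(v) *of Problem* 1.1. *Let $\{r_{k,n}\}$, $\{\lambda_{i,n}\}$ and $\{\lambda_n\}$ stay in compact subintervals of $(0,2\mu_k)$, $(0,2\eta_i)$ and $(0,2/\|A\|^2)$, respectively. Let $\alpha_n>0$ with $\sum\alpha_n<\infty$, and let $\epsilon_n,\delta_n,\beta_n,\gamma_n,\sigma_n\in(0,1)$ with $\beta_n+\gamma_n+\sigma_n=1$. Suppose that*

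(H1) *$\epsilon_n\to0$, $\delta_n\to0$, $\sum\epsilon_n\delta_n=\infty$ and $|\epsilon_n^{-1}-\epsilon_{n-1}^{-1}|=o(\epsilon_n\delta_n)$;*

(H2) *$|\delta_n-\delta_{n-1}|$ is summable or is $o(\epsilon_n\delta_n)$;*

(H3) *for each of the sequences $c_n=\beta_n,\ \gamma_n,\ \lambda_n,\ \lambda_n\alpha_n,\ \lambda_{i,n},\ r_{k,n}$ separately, $|c_n-c_{n-1}|/\epsilon_n$ is summable or is $o(\epsilon_n\delta_n)$;*

(H4) *$(\gamma_n+\sigma_n)\xi\le\gamma_n$ and $\liminf\sigma_n>0$.*

*Let $\{x_n\}$ be given by Algorithm* 3.1, *and assume that $\{Sx_n\}$ is bounded. Then*

(a) *$\|x_{n+1}-x_n\|=o(\epsilon_n)$;*

(b) *$\omega_w(x_n)\subset\Omega$;*

(c) *if also $\|x_n-y_n\|=o(\epsilon_n)$, then $\Xi=\Omega\cap G^{-1}0\neq\emptyset$, Problem* 1.1 *has exactly one solution $x^*$, and $x_n\to x^*$ strongly.*

*Proof* Fix $p\in\Omega$. The letter $K$ denotes constants independent of $n$.

**Step 1.** The inner steps form one nonexpansive mapping.

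Let $m=M+N+1$. List the pairs $(E_{\Theta_k,\varphi_k},A_k)$, $(R_i,B_i)$ and $(N_C,\nabla f)$, in the order used by the algorithm, as $(E_j,D_j)$, $1\le j\le m$. Then $D_j$ is $\nu_j$-ism, where $\nu_j$ is $\mu_k$, $\eta_i$ or $\|A\|^{-2}$ (if $A=0$, take $\nu_m=\sup_n\lambda_n$). By (2.5) and (2.6),
$$\Omega=\mathrm{Fix}(T)\cap\bigcap_{j=1}^m(D_j+E_j)^{-1}0.\tag{3.1}$$

For a parameter vector $\pi=(r_1,\dots,r_m,\zeta,\beta,\sigma)$, define
$$U_j=J_{E_j,r_j}(I-r_jD_j)\quad(j<m),\qquad U_m=P_C(I-r_m\nabla f-\zeta I),$$
$$W_\pi=\beta I+\bigl((1-\beta-\sigma)I+\sigma T\bigr)U_m\cdots U_1.$$
The composition is defined on $H$, because $U_1$ is defined on $H$ and every $U_j$ takes values in $C$. We have $y_n=W_nx_n$, where $W_n=W_{\pi_n}$ and
$$\pi_n=(r_{1,n},\dots,r_{M,n},\lambda_{1,n},\dots,\lambda_{N,n},\lambda_n,\lambda_n\alpha_n,\beta_n,\sigma_n).$$
By the step size bounds, (H4) and $\alpha_n\to0$, all but finitely many $\pi_n$ lie in a compact set $\Pi$ on which
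$$0<r_j<2\nu_j,\qquad0\le\zeta\le1-\frac{r_m}{2\nu_m},\qquad\beta\ge0,\qquad0<\sigma\le(1-\xi)(1-\beta).$$
Starting the iteration at a later index, we may assume that every $\pi_n$ lies in $\Pi$. We may also take $\Pi$ to be stable under replacing $\zeta$ by $0$. We claim three properties.

(W1) *$W_\pi$ is nonexpansive for $\pi\in\Pi$.*

For $j<m$, $U_j$ is nonexpansive by (2.2). With $\theta=r_m/(2\nu_m)$ we have
$$I-r_m\nabla f-\zeta I=(1-\theta-\zeta)I+\theta(I-2\nu_m\nabla f).$$
Here $I-2\nu_m\nabla f$ is nonexpansive by (2.1), so $U_m$ is nonexpansive too. Finally, $W_\pi=\beta I+(1-\beta)T_tU_m\cdots U_1$ with $t=\sigma/(1-\beta)\in(0,1-\xi]$, and Lemma 2.3 applies.

(W2) *$(\pi,x)\mapsto W_\pi x$ is Lipschitzian on bounded subsets of $\Pi\times H$.*

Each mapping $(\pi,x)\mapsto U_jx$ is nonexpansive in $x$. It is also Lipschitzian in $\pi$, uniformly for bounded $x$. For $j<m$ this follows from (2.3) and $\|x-U_jx\|\le2\|x-p\|$, and for $j=m$ from the nonexpansiveness of $P_C$. Being Lipschitzian on bounded sets is preserved by compositions, sums and multiplication by coordinates of $\pi$. Since $T$ is Lipschitzian, (W2) follows.

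(W3) *$\mathrm{Fix}(W_\pi)=\Omega$ for $\pi\in\Pi$ with $\zeta=0$.*

Lemma 2.2 now applies to every $U_j$, so $\Omega\subset\mathrm{Fix}(W_\pi)$ by (3.1). For the converse we use the standard argument for compositions (cf. Bruck and Reich [11]). Let $W_\pi x=x$, and put $z_0=x$ and $z_j=U_jz_{j-1}$. Then $x=T_tz_m$, so
$$\|x-p\|\le\|z_m-p\|\le\dots\le\|z_0-p\|=\|x-p\|.$$
Equality holds throughout, and (2.2) gives $z_j=z_{j-1}$ for every $j$. Thus $x$ is fixed by every $U_j$ and by $T_t$, and $x\in\Omega$ by (3.1).

Comparing $\pi_n$ with the same vector with $\zeta=0$, we obtain from (W2) and (W3)
$$\|W_nz-z\|=O(\alpha_n)\quad\text{for each }z\in\Omega.\tag{3.2}$$

**Step 2.** The sequence $\{x_n\}$ is bounded.

Expanding a square shows that $I-\mu F$ has Lipschitz constant $\sqrt{1-2\mu\eta+\mu^2\kappa^2}=1-\tau$. Hence, as in Yamada [12], $I-\epsilon_n\mu F=(1-\epsilon_n)I+\epsilon_n(I-\mu F)$ has Lipschitz constant $1-\epsilon_n\tau$. Put $\ell=\tau-\gamma\rho\in(0,1]$. By (W1), (3.2) and the boundedness of $\{Sx_n\}$,
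$$\begin{aligned}\|x_{n+1}-p\|&\le\epsilon_n\|\gamma\delta_nVx_n+\gamma(1-\delta_n)Sx_n-\mu Fp\|+(1-\epsilon_n\tau)\|y_n-p\|\\&\le(1-\ell\epsilon_n)\|x_n-p\|+K\epsilon_n+K\alpha_n.\end{aligned}$$
By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,K/\ell\}+K\sum_{j<n}\alpha_j$. So $\{x_n\}$ is bounded, and hence so is $\{y_n\}$.

**Step 3.** Assertion (a) holds.

Write $x_{n+1}=\Phi_nx_n$, where
$$\begin{aligned}\Phi_n&=\epsilon_n\gamma\bigl(\delta_nV+(1-\delta_n)S\bigr)+(I-\epsilon_n\mu F)W_n\\&=W_n+\epsilon_n(\gamma S-\mu FW_n)+\epsilon_n\delta_n\gamma(V-S).\end{aligned}\tag{3.3}$$
Put $s_n=(1-\rho)\gamma\epsilon_n\delta_n\in(0,1)$, so that $\sum s_n=\infty$. By the first line of (3.3), $\Phi_n$ has Lipschitz constant $\epsilon_n\gamma-s_n+1-\epsilon_n\tau\le1-s_n$. By the second line, (W2) and Step 2,
$$\|\Phi_nx_{n-1}-\Phi_{n-1}x_{n-1}\|\le K\bigl(|\pi_n-\pi_{n-1}|+|\epsilon_n-\epsilon_{n-1}|+\epsilon_n|\delta_n-\delta_{n-1}|\bigr).$$
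The bounded sequence $d_n=\|x_{n+1}-x_n\|$ satisfies
$$d_n\le(1-s_n)d_{n-1}+\|\Phi_nx_{n-1}-\Phi_{n-1}x_{n-1}\|.$$
Divide by $\epsilon_n$ and use $|\epsilon_n-\epsilon_{n-1}|/\epsilon_n\le|\epsilon_n^{-1}-\epsilon_{n-1}^{-1}|$ to get
$$\frac{d_n}{\epsilon_n}\le(1-s_n)\frac{d_{n-1}}{\epsilon_{n-1}}+K\left(\Bigl|\frac1{\epsilon_n}-\frac1{\epsilon_{n-1}}\Bigr|+|\delta_n-\delta_{n-1}|+\frac{|\pi_n-\pi_{n-1}|}{\epsilon_n}\right).$$
The three terms in parentheses are negligible by (H1), (H2) and (H3), respectively; for the last one recall that $\sigma_n=1-\beta_n-\gamma_n$. Lemma 2.4 gives $d_n/\epsilon_n\to0$.

**Step 4.** Assertion (b) holds.

By (3.3), $x_{n+1}-y_n\to0$, so (a) gives $x_n-W_nx_n\to0$. Let $x_{n_i}\rightharpoonup w$. As in Xu's treatment of variable step sizes [13], pass to a further subsequence with $\pi_{n_i}\to\pi\in\Pi$. The limit has $\zeta=0$, and (W2) gives $x_{n_i}-W_\pi x_{n_i}\to0$. By (W1), Lemma 2.1 and (W3), $w\in\mathrm{Fix}(W_\pi)=\Omega$.

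**Step 5.** Under the hypothesis of (c), $\omega_w(x_n)\subset\Xi=\Omega\cap G^{-1}0$.

Evaluating (3.3) at $x_n$ and rearranging gives
$$Gx_n=\frac{y_n-x_n}{\epsilon_n}+\frac{x_n-x_{n+1}}{\epsilon_n}+\mu(Fx_n-Fy_n)+\gamma\delta_n(Vx_n-Sx_n).\tag{3.4}$$
Every term on the right tends to $0$. The mapping $I-G=(I-\mu F)+\gamma S$ is nonexpansive, since $1-\tau+\gamma\le1$. Step 2, assertion (b) and Lemma 2.1 therefore give
$$\emptyset\ne\omega_w(x_n)\subset\Omega\cap G^{-1}0\subset\Xi.$$
Conversely, let $z\in\Xi$ and choose $w\in\Omega\cap G^{-1}0$. By (2.1) and the definition of $\Xi$,
$$\|Gz\|^2\le2\langle Gz,z-w\rangle\le0.$$
Hence $\Xi=\Omega\cap G^{-1}0$.

**Step 6.** Assertion (c) holds.

By Step 5, (W3) and Lemma 2.1, $\Xi$ is nonempty, closed and convex. The solutions of Problem 1.1 are the fixed points of the $(1-\ell)$-contraction $P_\Xi(I-\mu F+\gamma V)$. So there is exactly one solution $x^*$.

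Put $g=(\gamma V-\mu F)x^*$. Since $\{x_n\}$ is bounded and $\omega_w(x_n)\subset\Xi$,
$$\limsup_{n\to\infty}\langle g,x_n-x^*\rangle\le\sup_{w\in\Xi}\langle g,w-x^*\rangle\le0.$$
Step 5 gives $\gamma Sx^*=\mu Fx^*$, so (3.2) and (3.3) yield
$$\Phi_nx^*-x^*=\epsilon_n\delta_ng+O(\alpha_n).$$
Using $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, we obtain
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\|\Phi_nx_n-\Phi_nx^*\|^2+2\langle\Phi_nx^*-x^*,x_{n+1}-x^*\rangle\\&\le(1-s_n)\|x_n-x^*\|^2+2\epsilon_n\delta_n\langle g,x_{n+1}-x^*\rangle+K\alpha_n.\end{aligned}$$
The last two terms are negligible, and Lemma 2.4 gives $x_n\to x^*$. □

**Remark 3.1** Theorem 3.1 contains [3, Theorem 3.1] in full. Conditions (H1) and (H2) are (C1) and (C2) of that paper, (H3) collects (C3)-(C6), (C8) and (C9), and (H4) is part of (C7). The following assumptions of [3] were not used:

- condition (C10), which requires $\|x_n-Tx_n\|\ge\bar k\,d(x_n,\Omega)^\theta$ for large $n$ and $\epsilon_n^{1/\theta}/\delta_n\to0$, for some $\bar k,\theta>0$;
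- the requirement that $\{\beta_n\}$ lie in a compact subinterval of $(0,1)$;
- the prior assumption $\Xi\ne\emptyset$, in place of which $\Omega\neq\emptyset$ suffices.

In (c), the hypothesis $\|x_n-y_n\|+\alpha_n=o(\epsilon_n^2)$ of [3] is weakened to $\|x_n-y_n\|=o(\epsilon_n)$. The argument for (b) in [3] also draws on the hypothesis of (c), whereas Step 4 proves (b) as stated.

**Remark 3.2** Step 5 shows that the residual hypothesis, here and in [3], restricts the problem itself: it can hold only if $G$ has a zero in $\Omega$. For example, take $H=C=Q=\mathbb R$, $A=F=I$, $\kappa=\eta=\mu=\gamma=1$ and $S\equiv1$, and let $T$ and all equilibrium and inclusion data be zero. Then $\Omega=\Xi=\{0\}$ and $G0=-1$, so the hypothesis fails for every starting point.

When $\alpha_n=o(\epsilon_n)$, this is the only obstruction to our form of the hypothesis. Indeed, keep the assumptions preceding (a), and let $p\in\Omega$ satisfy $Gp=0$. By (3.4) and Steps 3 and 4, $(y_n-x_n)/\epsilon_n=Gx_n+o(1)$. By (W1) and (3.2),
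$$2\langle y_n-x_n,x_n-p\rangle\le\|y_n-p\|^2-\|x_n-p\|^2\le K\alpha_n.$$
Hence (2.1) gives $\|Gx_n\|^2\le2\langle Gx_n,x_n-p\rangle\le K\alpha_n/\epsilon_n+o(1)$, and so $\|x_n-y_n\|=o(\epsilon_n)$.
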